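# Sharp Length–Reduction Laws for Three Curvilinear Trust Region Paths in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Curvilinear trust region methods stop a path where its norm equals the radius. We ask how much reduction is guaranteed by the *length* travelled along the path. For the gradient path and the optimal path of a convex function, we find the exact worst-case length, over all dimensions, needed to attain any given fraction of the best reduction in a ball. We show that every conjugate gradient path of a positive definite quadratic is both the gradient path and the optimal path of a weighted $\ell_1$ norm. Relative to the Newton step, it obeys the same sharp law as the gradient path. It also attains half of the best reduction in the ball of radius $\Delta$ as soon as its length is $\Delta$, which strengthens a theorem of Yuan. Finally, we determine the worst-case total length of a convex gradient path under any convex growth condition.

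## 1. Introduction

This paper concerns the trust region problem
$$\min f(\delta)\quad\text{s.t.}\quad\|\delta\|\le\Delta, \tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex and the current iterate is the origin. The function $f$ may be the objective or a quadratic model of it. We write $\operatorname{Red}(\delta)=f(0)-f(\delta)$ for the reduction.

Following Bulteau and Vial [2], the paper [1] searches along preconditioned forms of three curves: the optimal path, the gradient path and the conjugate gradient path. Each curve is cut where its norm is $\Delta$. The three curves bend differently, so they travel different distances before they are cut. Let $\ell(D)$ be the length of a path up to its first point with reduction $D$. We ask:

*If a point $y$ has positive reduction and $0<\theta<1$, how large can $\ell(\theta\operatorname{Red}(y))/\|y\|$ be on each of the three paths?*

Earlier comparisons with the solution of (1.1) use the norm of the step. Yuan [4] proved that the truncated conjugate gradient step of Steihaug [3] attains half of the optimal reduction of a positive definite model. Wei, Zhu and Xia [5] recently found the sharp fraction $0.839\ldots$ for projected gradient descent with step size $1/L$. Wu et al. [6] bounded the distance between gradient iterates and the optimal path.

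Path length has been studied for other purposes. Manselli and Pucci [7] bounded it in terms of the dimension. Bolte et al. [8] obtained dimension-free bounds from growth conditions, through the Kurdyka–Łojasiewicz inequality. Gupta, Balakrishnan and Ramdas [9] proved a bound of order $\sqrt{\log\kappa}$ for quadratics with condition number $\kappa$, against $\sqrt\kappa$ for smooth strongly convex functions. For our question, the textbook estimates for the gradient path give the bound $(\theta/(2-2\theta))^{1/2}$.

The exact answers grow much more slowly. Put $\Lambda_G(\theta)=\Lambda_O(\theta)=\theta$ for $\theta\le\frac12$, and for $\theta>\frac12$ put
$$\Lambda_G(\theta)^2=\frac14+\frac12\log\frac1{2(1-\theta)},\qquad
\Lambda_O(\theta)^2=\inf_{0\le k<1}\frac1{2(1-k^2)}\log\frac{1-k\theta}{1-\theta}. \tag{1.2}$$
Over all dimensions, the supremum of the ratio in our question is

- $\Lambda_G(\theta)$ for the gradient path of a convex function;
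- $\Lambda_O(\theta)$ for the optimal path of a convex function, which is strictly larger when $\theta>\frac12$;
- $\Lambda_G(\theta)$ for the conjugate gradient path of a positive definite quadratic, when $y$ is the Newton step;
- $2\theta$ for that path when $y$ is arbitrary and $\theta\le\frac12$.

The last statement shows that Yuan's theorem remains true with length in place of norm. We also find the exact worst-case total length of the gradient path under a growth condition, which sharpens the bounds from [8, 9] for convex functions.

Section 2 describes the paths and shows how they are related. Section 3 states the truncation rule based on length. Section 4 proves the bounds and their sharpness, and Section 5 tabulates the constants.

## 2. Curvilinear paths

A preconditioner is a linear change of variables. We assume that this change has been made, and measure norms and lengths in the scaled variables. Let $E=\sup\operatorname{Red}$, and assume $E>0$. Along a path $\Gamma$ we write $\tau(t)=\operatorname{Red}(\Gamma(t))$.

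**Gradient path**

The gradient path solves $\Gamma'(t)\in-\partial f(\Gamma(t))$ with $\Gamma(0)=0$. For smooth $f$ this is equation (2.8) of [1], and for a convex quadratic model it is the modified gradient path. We use the following facts from Brezis [11, Chapter III]. The solution exists, is unique and is Lipschitz. Its right derivative has a nonincreasing norm $v(t)$, and $\tau'=v^2$ almost everywhere.

The next lemma rewrites the classical integral estimate for the objective gap, which is studied further in [10], with the reduction as the variable.

**Lemma 2.1** *The gradient path attains every reduction $D\in[0,E)$, and $\ell(D)=\int_0^Ds(\tau)\,d\tau$ for a positive nondecreasing function $s$. If $\operatorname{Red}(y)>\tau(t)$, then*
$$\int_{\tau(t)}^{\operatorname{Red}(y)}2(\operatorname{Red}(y)-\tau)\,s(\tau)^2\,d\tau\le\|y-\Gamma(t)\|^2. \tag{2.1}$$

**Proof** The subgradient inequality gives, almost everywhere,
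$$\frac{d}{dt}\|\Gamma(t)-y\|^2\le-2(\operatorname{Red}(y)-\tau(t)). \tag{2.2}$$
Since the squared distance is nonnegative and $y$ is arbitrary, $\tau(t)\to E$. Hence $v(t)>0$ while $\tau(t)<E$. Define $s(\tau(t))=1/v(t)$. Then $d\ell=s\,d\tau$ and $dt=s^2d\tau$, and (2.1) follows by integrating (2.2). □

We call $s$ the *profile* of the path. It is the length spent per unit of reduction.

**Optimal path**

The optimal path is given by $\Gamma(0)=0$ and
$$\Gamma(t)=\arg\min_\delta\Big\{f(\delta)+\frac{\|\delta\|^2}{2t}\Big\},\qquad t>0.$$
Equivalently, $-\Gamma(t)/t\in\partial f(\Gamma(t))$. The point $\Gamma(t)$ solves (1.1) with $\Delta=\|\Gamma(t)\|$.

**Lemma 2.2** *On the optimal path, $\Gamma$ and $\tau$ are locally Lipschitz, $\|\Gamma'\|^2\le\tau'$ almost everywhere, and $\tau(t)\to E$. For $T>0$, $A=\|\Gamma(T)\|^2$ and every $y$,*
$$A=2\int_0^T(\tau(T)-\tau(t))\,dt\le T\tau(T), \tag{2.3}$$
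$$A+T(\operatorname{Red}(y)-\tau(T))\le\sqrt A\,\|y\|. \tag{2.4}$$

**Proof** Let $0\le t<T$ and $h=\Gamma(T)-\Gamma(t)$. The subgradient inequalities at the two points give
$$t(\tau(T)-\tau(t))\le\langle\Gamma(t),h\rangle,\qquad\langle\Gamma(T),h\rangle\le T(\tau(T)-\tau(t)). \tag{2.5}$$
Subtracting, we get $\|h\|^2\le(T-t)(\tau(T)-\tau(t))$. For $t=0$ this is $A\le T\tau(T)$, which implies $\|\Gamma(T)\|\le T\|g\|$ for $g\in\partial f(0)$. Since $f$ is locally Lipschitz, it follows that $\Gamma$ and $\tau$ are locally Lipschitz and $\|\Gamma'\|^2\le\tau'$.

By (2.5), $\langle\Gamma,\Gamma'\rangle=t\tau'$ almost everywhere. Integration by parts gives the identity in (2.3). Finally,
$$T(\operatorname{Red}(y)-\tau(T))\le\langle\Gamma(T),y-\Gamma(T)\rangle\le\sqrt A\,\|y\|-A\le\|y\|^2/4.$$
This proves (2.4) and $\tau(T)\to E$. □

**Conjugate gradient path**

Let $f(\delta)=g^T\delta+\frac12\delta^TH\delta$ with $H$ positive definite. The path is the polygon through the conjugate gradient iterates $\delta_0=0,\delta_1,\dots,\delta_m=-H^{-1}g$. Put
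$$p_k=\delta_{k+1}-\delta_k,\qquad r_k=-\nabla f(\delta_k),\qquad D_k=\operatorname{Red}(\delta_k),\qquad d_k=D_{k+1}-D_k.$$
By [12], the $r_k$ are mutually orthogonal, the $p_k$ are $H$-conjugate, and $p_0,\dots,p_k$ span the same space as $r_0,\dots,r_k$.

Define the profile by $s(\tau)=s_k=\|p_k\|/d_k$ for $D_k\le\tau<D_{k+1}$. The reduction at $\delta_k+\alpha p_k$ is $D_k+(2\alpha-\alpha^2)d_k$, which is at least $D_k+\alpha d_k$ for $0\le\alpha\le1$. Hence
$$\ell(D)\le\int_0^Ds(\tau)\,d\tau,\quad\text{with equality at each }D_k. \tag{2.6}$$

A *staircase* is a step function with finitely many steps whose values are positive and strictly increasing. The next lemma restates relations of Hestenes and Stiefel [12]. Its converse part is a form of Meurant's theorem on prescribed convergence curves [13].

**Lemma 2.3** *We have*
$$s_k^2=4\sum_{j\le k}\|r_j\|^{-2},\qquad\langle p_i,p_k\rangle=d_id_ks_i^2\quad(i\le k). \tag{2.7}$$
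*Thus the profile is a staircase. Conversely, every staircase on a bounded interval $[0,E)$ is the profile of a conjugate gradient path.*

**Proof** By conjugacy, $\langle r_j,p_k\rangle=\langle r_k,p_k\rangle=2d_k$ for $j\le k$. Therefore
$$p_k=2d_k\sum_{j\le k}r_j/\|r_j\|^2, \tag{2.8}$$
which gives (2.7).

Conversely, let a staircase have widths $d_k$ and values $s_k$. Choose an orthogonal basis $r_0,\dots,r_{m-1}$ of $\mathbb R^m$ satisfying the first formula of (2.7), and put $r_m=0$. Define $p_k$ by (2.8), and set $g=-r_0$ and $Hp_k=r_k-r_{k+1}$. Then $\langle p_i,Hp_k\rangle$ equals $2d_k$ for $i=k$ and zero otherwise. So $H$ is symmetric positive definite.

By induction, the $k$th Krylov space is spanned by $r_0,\dots,r_{k-1}$. It contains $p_0+\dots+p_{k-1}$, whose residual $r_k$ is orthogonal to it. These sums are therefore the conjugate gradient iterates, and they have the required profile. □

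**A relation among the three paths**

It is known that the gradient path and the optimal path of an $\ell_1$ norm coincide (see [14]). We now show that every conjugate gradient path is such a curve.

**Theorem 2.4** *For a conjugate gradient path of a positive definite quadratic, there are orthogonal vectors $w_0,\dots,w_{m-1}$ such that the path is both the gradient path and the optimal path of*
$$F(\delta)=\sum_j|\langle w_j,\delta-\delta_m\rangle|.$$
*Moreover $F(\delta_k)=E-D_k$, and the gradient path of $F$ has the same profile $s$. In their common parametrization $\Gamma$, the two paths reach $\delta_m$ at time $T=\int_0^Es^2d\tau$. For almost all $t,t'$,*
$$\langle\Gamma'(t),\Gamma'(t')\rangle=\|\Gamma'(\max\{t,t'\})\|^2. \tag{2.9}$$
*If $F(\Gamma(t))=E-D$, then*
$$\|\Gamma(t)-\delta_m\|^2=\int_D^E2(E-\tau)s(\tau)^2\,d\tau. \tag{2.10}$$

**Proof** Put $u_k=p_k/(d_ks_k^2)$, $u_m=0$ and $w_k=u_k-u_{k+1}$. By (2.7), $\langle u_i,u_k\rangle=s_{\max\{i,k\}}^{-2}$. Hence the $w_k$ are nonzero and orthogonal.

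Let $t_0=0$ and $t_{k+1}=t_k+d_ks_k^2$, and define
$$\Gamma(t)=\sum_j\min\{t,t_{j+1}\}\,w_j.$$
On $(t_k,t_{k+1})$ we have $\Gamma'=u_k$. So $\Gamma$ runs through the polygon, $\Gamma(t_k)=\delta_k$, and (2.9) holds.

The set $-\partial F(\Gamma(t))$ consists of the sums $\sum c_jw_j$ with $c_j=1$ when $t_{j+1}>t$ and $|c_j|\le1$ otherwise. It contains both $\Gamma'(t)$ and $\Gamma(t)/t$. Thus $\Gamma$ is the gradient path and the optimal path of $F$.

On $(t_k,t_{k+1})$ the speed is $1/s_k$, so $F$ decreases by $d_k$. This identifies the values and the profile. Finally,
$$\|\Gamma(t)-\delta_m\|^2=\sum_j(t_{j+1}-t)_+^2\|w_j\|^2=2\int_t^\infty F(\Gamma(t'))\,dt',$$
and the substitution $dt'=s^2d\tau$ gives (2.10). □

## 3. Algorithms

For each of the three paths, the *length-truncated step* is the point at length $\Delta$. If the path is shorter, the step is its end point. For the conjugate gradient path it is computed as follows.

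**Initialization step** Given $g$, a positive definite $H$ and $\Delta>0$, set $\delta_0=0$, $\ell_0=0$ and $k=0$.

**Main step**

1. If $r_k=0$, return $\delta_k$.
2. Compute the conjugate gradient step $p_k$.
3. If $\ell_k+\|p_k\|\ge\Delta$, return $\delta_k+(\Delta-\ell_k)p_k/\|p_k\|$.
4. Set $\delta_{k+1}=\delta_k+p_k$ and $\ell_{k+1}=\ell_k+\|p_k\|$. Increase $k$ by one and go to step 1.

**Remark 1** The norm of a point on a path is at most the length travelled. So the length-truncated step is feasible for (1.1), and it comes no later than the usual boundary point. Every lower bound on its reduction also holds for the usual step.

## 4. Length analyses

Throughout this section $\operatorname{Red}(y)>0$ and $0<\theta<1$. A constant is called *best possible* if no better one is valid in all dimensions. Multiplying $f$ by a positive number only reparametrizes the paths, so we may assume $\operatorname{Red}(y)=1$ in the proofs of Theorems 4.2–4.4.

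**Lemma 4.1** *If $s\ge0$ is nondecreasing on $[0,1)$, then*
$$\int_0^\theta s\,d\tau\le\Lambda_G(\theta)\Big(\int_0^12(1-\tau)s^2\,d\tau\Big)^{1/2}. \tag{4.1}$$
*Equality holds for $s_\theta(\tau)=1/(1-\min\{\tau,b\})$, where $b=\max\{0,2\theta-1\}$.*

**Proof** Let $J_1$ and $J_2$ be the integrals of $2(1-\tau)s^2$ over $(0,b)$ and $(b,1)$. The Cauchy–Schwarz inequality gives
$$\int_0^bs\,d\tau\le\Big(\frac12\log\frac1{1-b}\Big)^{1/2}J_1^{1/2}.$$

On $(b,1)$, consider the probability density $\pi(\tau)=2(1-\tau)/(1-b)^2$ and the uniform density $\pi_0$ of $(b,\theta)$. Since $2(\theta-b)\le1-b$, we have $\pi\le\pi_0$ to the left of $\theta$ and $\pi\ge\pi_0$ to the right. Hence
$$\int(\pi-\pi_0)s=\int(\pi-\pi_0)(s-s(\theta))\ge0.$$
Together with $\int\pi s\le(\int\pi s^2)^{1/2}$, this yields
$$\int_b^\theta s\,d\tau\le\frac{\theta-b}{1-b}\,J_2^{1/2}.$$

The squares of the two coefficients add up to $\Lambda_G(\theta)^2$. Another application of the Cauchy–Schwarz inequality proves (4.1). For $s=s_\theta$, both sides equal $\theta$ if $\theta\le\frac12$, and both equal $2\Lambda_G(\theta)^2$ otherwise. □

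**Theorem 4.2** *On the gradient path of a convex function,*
$$\ell(\theta\operatorname{Red}(y))\le\Lambda_G(\theta)\|y\|. \tag{4.2}$$
*The same inequality holds on the conjugate gradient path of a positive definite quadratic when $y=-H^{-1}g$. In both cases the constant is best possible for every $\theta$.*

**Proof** For the gradient path, combine (2.1) at $t=0$ with Lemma 4.1. For the conjugate gradient path, combine (2.6) and (2.10) at $t=0$ with the same lemma.

For sharpness, approximate $s_\theta$ uniformly on $[0,1)$ by staircases $s$ having a break point at $\theta$. Lemma 2.3 realizes each of them by a quadratic, and Theorem 2.4 by a convex function $F$. In both cases $y=\delta_m$ satisfies
$$\operatorname{Red}(y)=1,\qquad\|y\|^2=\int_0^12(1-\tau)s^2d\tau,\qquad\ell(\theta)=\int_0^\theta s\,d\tau.$$
Thus $\ell(\theta)/\|y\|$ tends to $\Lambda_G(\theta)$. □

**Theorem 4.3** *On the optimal path of a convex function,*
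$$\ell(\theta\operatorname{Red}(y))\le\Lambda_O(\theta)\|y\|. \tag{4.3}$$
*The constant is best possible for every $\theta$, and $\Lambda_O(\theta)>\Lambda_G(\theta)$ for $\theta>\frac12$.*

**Proof** Let $T$ be the first time with $\tau(T)=\theta$. Put $\varepsilon=1-\theta$ and $A=\|\Gamma(T)\|^2>0$. By (2.4),
$$\|y\|^2\ge(A+\varepsilon T)^2/A. \tag{4.4}$$

Suppose first that $\theta\le\frac12$. By (2.3), $A\le\theta T\le\varepsilon T$. The right side of (4.4) decreases in $A$ on $(0,\varepsilon T]$, so $\|y\|^2\ge T/\theta$. Therefore
$$\ell(\theta)^2\le\Big(\int_0^T\sqrt{\tau'}\,dt\Big)^2\le\theta T\le\theta^2\|y\|^2.$$
A linear function gives equality.

Now let $\theta>\frac12$. For $0\le k\le1$ define the positive weight
$$W_k(\tau)=2(1-k^2)(\theta-\tau)+2(1+k)\varepsilon,\qquad0\le\tau\le\theta.$$
By (2.3),
$$\frac{(A+\varepsilon T)^2}{A}=\int_0^TW_k(\tau(t))\,dt+\frac{(\varepsilon T-kA)^2}{A}. \tag{4.5}$$
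Consequently
$$\ell(\theta)^2\le\int_0^TW_k\,dt\int_0^T\frac{\tau'}{W_k}\,dt\le\|y\|^2I_k,\qquad I_k=\int_0^\theta\frac{d\tau}{W_k(\tau)}.$$
For $k<1$, $I_k$ is the expression under the infimum in (1.2). This proves (4.3).

For sharpness we construct functions that give equality in (4.4). Take a staircase $s$ on $[0,\theta)$, and let $F$, $\Gamma$ and $z=\delta_m$ be given by Lemma 2.3 and Theorem 2.4. Then
$$T=\int_0^\theta s^2d\tau,\qquad A=\|z\|^2=\int_0^\theta2(\theta-\tau)s^2d\tau. \tag{4.6}$$
Define the finite convex function
$$f(\delta)=\max_{0<\lambda\le T}\langle\Gamma(\lambda)/\lambda,\ z-\delta\rangle.$$
By (2.9) and the monotonicity of the speed,
$$\langle\Gamma(\lambda)/\lambda,z-\Gamma(t)\rangle=\frac1\lambda\int_0^\lambda\!\!\int_t^T\|\Gamma'(\max\{\alpha,\beta\})\|^2\,d\beta\,d\alpha\le F(\Gamma(t)),$$
with equality when $\lambda\le\max\{t,t_1\}$. So $f=F$ on the path, and $-\Gamma(t)/t\in\partial f(\Gamma(t))$ for $0<t\le T$. Hence $\Gamma$ is the optimal path of $f$ up to time $T$, and $f(0)=\theta$.

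By (2.9) again, $\langle\Gamma'(t),z\rangle$ is nonincreasing. Its running average $\langle\Gamma(\lambda)/\lambda,z\rangle$ is therefore smallest at $\lambda=T$, where it equals $A/T$. For $y=(1+\varepsilon T/A)z$ we obtain $f(y)=-\varepsilon$. Thus $\operatorname{Red}(y)=1$ and
$$\frac{\ell(\theta)^2}{\|y\|^2}=\frac{\big(\int_0^\theta s\,d\tau\big)^2}{(A+\varepsilon T)^2/A}. \tag{4.7}$$
By uniform approximation, the ratio (4.7) can be approached for every positive continuous nondecreasing $s$ on $[0,\theta]$.

Take $s=1/W_k$. The quantity
$$\varepsilon T-kA=\int_0^\theta\frac{\varepsilon-2k(\theta-\tau)}{W_k(\tau)^2}\,d\tau$$
is continuous in $k$ and positive at $k=0$. At $k=1$ it equals $\theta(\varepsilon-\theta)/(16\varepsilon^2)<0$. So it vanishes for some $k\in(0,1)$. For this $k$, the identity (4.5) with $dt=s^2d\tau$ shows that the denominator in (4.7) is $I_k$. The numerator is $I_k^2$. The ratio is therefore $I_k\ge\Lambda_O(\theta)^2$, which proves sharpness.

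Finally, take $s=s_\theta$ in (4.6) and (4.7). It is not constant on $[0,\theta]$, so
$$T^2=2\int_0^\theta s(\tau)^2\int_\tau^\theta s(\sigma)^2\,d\sigma\,d\tau<s(\theta)^2A.$$
The denominator in (4.7) is then smaller than
$$A+2\varepsilon T+\varepsilon^2s(\theta)^2=\int_0^12(1-\tau)s_\theta^2\,d\tau.$$
By the equality case of Lemma 4.1, $\Lambda_O(\theta)>\Lambda_G(\theta)$. □

**Remark 2** The constants for the gradient and optimal paths remain best possible for convex functions with a Lipschitz gradient. Replace $f$ by its Moreau envelope with parameter $\eta\downarrow0$. The function values and the gradient paths converge locally uniformly [11], and the optimal path becomes $t\,\Gamma(t+\eta)/(t+\eta)$. The claim follows because length is lower semicontinuous under uniform convergence.

We next allow an arbitrary comparison point for the conjugate gradient path. The proof starts from convexity and the orthogonality of the gradients, as do the complexity analyses of subspace minimization (see [15]).

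**Theorem 4.4** *On the conjugate gradient path of a positive definite quadratic,*
$$\ell(\theta\operatorname{Red}(y))\le2\Lambda_G(\theta)\|y\| \tag{4.8}$$
*for every $y$ with positive reduction. No constant below $2\theta$ is valid, even for $n=2$. In particular, (4.8) is best possible for $\theta\le\frac12$.*

**Proof** Since $r_j\perp\delta_j$, convexity gives
$$\langle r_j,y\rangle=\langle r_j,y-\delta_j\rangle\ge f(\delta_j)-f(y)=1-D_j.$$
Note that $D_m\ge\operatorname{Red}(y)=1$. By Bessel's inequality and (2.7),
$$\|y\|^2\ge\sum_{j<m}\frac{(1-D_j)_+^2}{\|r_j\|^2}=\int_0^12(1-\tau)\sum_{j:\,D_j\le\tau}\|r_j\|^{-2}\,d\tau=\frac14\int_0^12(1-\tau)s^2d\tau.$$
Now (2.6) and Lemma 4.1 give (4.8).

For the lower bound take
$$g=-(1,\eta)^T,\qquad H=\operatorname{diag}\big(\eta,\ 1/(2\theta\eta^2)\big),\qquad y=(1,0)^T.$$
As $\eta\downarrow0$ we have $\operatorname{Red}(y)\to1$, $\|p_0\|\to2\theta$ and $d_0\to\theta$. For each fixed $\alpha\in(0,1)$, the reduction $(2\alpha-\alpha^2)d_0$ at $\alpha p_0$ is eventually below $\theta\operatorname{Red}(y)$. Hence $\liminf\ell(\theta\operatorname{Red}(y))\ge2\theta$. □

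**Corollary 4.5** *The length-truncated step attains at least the following fraction of the optimal reduction in (1.1), and each fraction is best possible:*

- *$\frac12$ on the conjugate gradient path of a positive definite quadratic;*
- *$1-\frac12e^{-3/2}=0.8884\ldots$ on the gradient path of a convex function;*
- *$\sup\{\theta:\Lambda_O(\theta)\le1\}$ on the optimal path of a convex function.*

*In particular, every conjugate gradient iterate satisfies*
$$\operatorname{Red}(\delta_k)\ge\tfrac12\max\big\{\operatorname{Red}(\delta):\ \|\delta\|\le\|p_0\|+\dots+\|p_{k-1}\|\big\}.$$

**Proof** Apply Theorems 4.2–4.4 with $y$ a solution of (1.1), using $2\Lambda_G(\frac12)=1$ and $\Lambda_G(1-\frac12e^{-3/2})=1$. For any larger fraction $\theta<1$, those theorems give examples with $\ell(\theta\operatorname{Red}(y))>\|y\|$. In these examples take $\Delta=\|y\|$. □

Since $\Lambda_G(\theta)\to\infty$ as $\theta\to1$, a dimension-free bound on the whole gradient path needs a further assumption.

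**Assumption A.** The set $X^*$ of minimizers is nonempty, $\operatorname{dist}(0,X^*)\le R$, and
$$\operatorname{dist}(\delta,X^*)\le\omega(f(\delta)-\min f)\quad\text{for all }\delta,$$
where $\omega$ is a concave increasing bijection of $[0,\infty)$.

Equivalently, $f-\min f$ is at least the convex function $\omega^{-1}$ of the distance to $X^*$. Here $E=f(0)-\min f$. Put
$$a(u)=\min\{R,\ \omega(Ee^{-u})\}^2,\qquad u\ge0,$$
and let $\check a$ be the greatest convex minorant of $a$ on $[0,\infty)$.

**Theorem 4.6** *Fix $\omega$, $R$ and $E$. Over all dimensions and all convex functions satisfying Assumption A, the supremum of the total length of the gradient path is*
$$\mathcal L=\int_0^\infty\sqrt{-\check a'(u)/2}\;du\in(0,\infty]. \tag{4.9}$$

**Proof** Let $\tilde\omega=\min\{R,\omega\}$. Its concavity gives $a(u)\ge a(0)e^{-2u}$, and hence $a(0)e^{-2u}\le\check a(u)\le a(u)$. So $\check a$ is positive, tends to zero and satisfies $\check a(0)=a(0)$. Using right derivatives, $\psi_0=\sqrt{-\check a'/2}$ is finite, positive and nonincreasing.

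Write $1/\psi_0(u)=\nu([0,u])$ for a positive measure $\nu$. Since $\check a$ is affine on each interval where $\check a<a$, the measure $\nu$ is carried by the set $\{\check a=a\}$.

For the upper bound, substitute $\tau=E(1-e^{-u})$ and put $\psi(u)=(E-\tau)s(\tau)$. The total length is $\int_0^\infty\psi\,du$. By (2.2), the distance to $X^*$ does not increase along the path. Applying (2.1) with the minimizer nearest to the current point therefore gives $2\int_u^\infty\psi^2\le a(u)$. By Tonelli's theorem,
$$\int_0^\infty\frac{\psi^2}{\psi_0}\,du=\int\Big(\int_u^\infty\psi^2\Big)d\nu(u)\le\int\frac{\check a(u)}2\,d\nu(u)=\int\Big(\int_u^\infty\psi_0^2\Big)d\nu(u)=\mathcal L.$$
Since $\int\psi_0=\mathcal L$, the Cauchy–Schwarz inequality gives $\int\psi\le\mathcal L$.

For the lower bound, we first show that $e^u\psi_0(u)$ is nondecreasing. This is equivalent to the concavity of $\check a$ as a function of $z=e^{-2u}$.

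The function $a$ is concave in $z$. Indeed, its derivative is $E^2(\tilde\omega(x)/x)\,\tilde\omega'(x)$ at $x=E\sqrt z$, a product of nonnegative nonincreasing factors. Near a point where $\check a<a$, the function $\check a$ has the form $c_1+c_2\log z$ with $c_2>0$. Thus at every interior point, $\check a$ is touched from above, locally, by a concave function of $z$. A continuous function with this property is concave. Otherwise it would fall below a chord, and the property would fail at the leftmost minimizer of its difference with that chord.

It follows that $\psi_0(u)/(E-\tau)$ is a positive nondecreasing function of $\tau\in[0,E)$, and its integral is $\mathcal L$. Choose staircases $s$ below it whose integrals tend to $\mathcal L$. For each, take $F$ and $\Gamma$ from Lemma 2.3 and Theorem 2.4. At the point where $F(\Gamma(t))=Ee^{-u}$, formula (2.10) gives
$$\|\Gamma(t)-\delta_m\|^2\le2\int_u^\infty\psi_0^2=\check a(u)\le a(u).$$
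Consequently the convex function
$$f(\delta)=\max\{F(\delta),\ \omega^{-1}(\|\delta-\delta_m\|)\}$$
satisfies Assumption A and agrees with $F$ on $\Gamma$. Every subgradient of $F$ at a point of $\Gamma$ is then a subgradient of $f$. So $\Gamma$ is the gradient path of $f$, and its length $\int_0^Es\,d\tau$ approaches $\mathcal L$. □

The growth criterion of [8] gives the length bound $\int_0^E\omega(x)\,dx/x$. Three cases show what (4.9) gains.

**(a) Power growth.** Let $f-\min f\ge\gamma\operatorname{dist}(\cdot,X^*)^p$ with $p\ge1$, and take $R=(E/\gamma)^{1/p}$. Then $\check a=a=R^2e^{-2u/p}$ and $\mathcal L=\sqrt p\,R$. The earlier bound is $pR$.

**(b) Quadratic growth with a known starting distance.** Let $f-\min f\ge\frac\mu2\operatorname{dist}(\cdot,X^*)^2$ and $\kappa=2E/(\mu R^2)\ge1$. Let $\zeta\ge1$ solve $\zeta-1-\log\zeta=\log\kappa$. Then $\check a=R^2(1-u/\zeta)$ on $[0,\zeta-1]$ and $\check a=a$ afterwards. Hence
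$$\mathcal L=R\,\frac{\zeta+1}{\sqrt{2\zeta}}.$$
This is exact for every $\kappa$ in the class with quadratic growth. For a $\mu$-strongly convex function with an $L$-Lipschitz gradient and $R=\operatorname{dist}(0,X^*)$, we have $\kappa\le L/\mu$. The bound of order $\sqrt{L/\mu}$ in [9] thus improves to order $\sqrt{1+\log(L/\mu)}$.

**(c) Flat growth.** Let $\omega^{-1}(\rho)=\exp(-\rho^{-\alpha})$ for small $\rho$, with $\alpha>0$. For large $u$ we have $a(u)=(u-\log E)^{-2/\alpha}$. Its tangents at sufficiently large $u$ lie below $a$ everywhere, so $\check a=a$ there. Therefore the length is bounded independently of the dimension if and only if $\alpha<2$. The earlier criterion covers $\alpha<1$.

## 5. Numerical values

Table 1 evaluates the formulas (1.2). The textbook bound in its second column comes from $\ell^2\le t\,\tau(t)$ and $\operatorname{Red}(y)-\tau(t)\le\|y\|^2/(2t)$.

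| $\theta$ | Textbook bound | $\Lambda_G(\theta)$ | $\Lambda_O(\theta)$ |
|---|---|---|---|
| 0.50 | 0.707 | 0.500 | 0.500 |
| 0.75 | 1.225 | 0.772 | 0.781 |
| 0.90 | 2.121 | 1.027 | 1.045 |
| 0.99 | 7.036 | 1.485 | 1.507 |

*Table 1: Length, in units of $\|y\|$, that guarantees the reduction $\theta\operatorname{Red}(y)$*

The fraction for the optimal path in Corollary 4.5 is about $0.881$, against $0.888$ for the gradient path. When steps are measured by length, the gradient path therefore has the better worst case.

Some cases are not settled here. For the conjugate gradient path with arbitrary $y$ and $\theta>\frac12$, we have only placed the best constant between $\max\{2\theta,\Lambda_G(\theta)\}$ and $2\Lambda_G(\theta)$. The bounds for the other two paths hold for convex quadratic models, but for $\theta>\frac12$ we do not claim that they are sharp within that smaller class. The indefinite models allowed in [1] are outside our assumptions.
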